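# When Does a Velocity-Regularized Step Point Downhill? Noise Thresholds for VRAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the learning-rate gate of Velocity-Regularized Adam (VRAdam) preserves descent under gradient noise. The gate divides each step by a number in $[1,1+\alpha_1]$ that depends on the momentum norm. It never changes the direction of a step, but it can reverse the mean step. For every nontrivial gate and every momentum parameter, we construct a smooth convex problem in the plane, with bounded symmetric noise, on which Adam converges and the loss of VRAdam tends to infinity. This disproves the published convergence theorem. For Gaussian noise in large dimension $d$, the largest safe $\alpha_1$ is of order $d^{-1/4}$.

We then measure the momentum in Adam's own metric. For this gate, the largest $\alpha_1$ that is safe under **every symmetric noise, of any size and in any dimension, is $(1-\beta_1)^{-2}$ up to logarithmic factors**. Below this threshold the method converges at rate $\mathcal O(\ln N/\sqrt N)$ on non-convex objectives. Earlier arguments for general symmetric noise need a monotone step map, which here means $\alpha_1\le1$.

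## 1 Introduction

Adam (Kingma & Ba, 2015) combines a moving average of gradients with a diagonal preconditioner. Motivated by a quartic kinetic energy, Vaidhyanathan et al. (2026) add a third component, a learning rate that falls as the momentum $v_t$ grows:

$$\eta_t=\frac{\alpha_0}{1+\min(\beta_3\|v_t\|^2,\alpha_1)}.$$

They recommend $\alpha_1=10$. Since $\eta_t$ lies between two positive constants, they argue that VRAdam inherits Adam's convergence rate.

However, $\eta_t$ is computed from the same noise as the step that it multiplies. It therefore reweights the noise, giving more weight to samples that cancel the gradient. This raises a question: **how large can the range $\alpha_1$ of the gate be before the mean step stops pointing downhill?**

For skewed noise, a bias is expected, as with gradient clipping. We study symmetric noise, under which the mean step vanishes at every stationary point. Our contributions are:

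- A convex problem on which VRAdam diverges, for every $\alpha_1>0$ (Theorem 4.1).
- The threshold $\alpha_1\asymp d^{-1/4}$ for Gaussian noise. The recommended value fails for all $d\ge150$ (Theorem 4.2).
- The dimension-free threshold $(1-\beta_1)^{-2}$, up to logarithms, when the gate and the preconditioner use the same metric (Theorem 4.3).
- Convergence of the resulting optimizer below that threshold, and divergence above it (Theorem 4.4).

## 2 Background

**Symmetric noise and monotone maps.** A random vector $\xi$ is symmetric if $-\xi$ has the same law. Let $\chi(v)=h(\|v\|)v/\|v\|$, where $h$ is Lipschitz and $h(0)=0$. We call $h'$ the radial derivative. If $h'\ge\mu$, then $\chi$ is $\mu$-strongly monotone, and

$$\langle g,\mathbb E\chi(g+\xi)\rangle=\tfrac12\mathbb E\langle g,\chi(\xi+g)-\chi(\xi-g)\rangle\ge\mu\|g\|^2.\tag{1}$$

Write $a=\alpha_1$. After rescaling to $\beta_3=1$, the step map of the gate is

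$$\phi_a(v)=\frac{v}{1+\min(\|v\|^2,a)}.$$

With $r=\|v\|^2$, its radial derivative is $(1-r)/(1+r)^2$ for $r<a$ and $1/(1+a)$ for $r>a$. So it is monotone exactly when $a\le1$. Without momentum this limit is sharp: noise $\pm\sigma$ with $1<\sigma^2<a$ reverses every small gradient.

**Moving averages of noise.** Write $\beta=\beta_1$, and let $\tau=1/(1-\beta)$ be the memory length. At a fixed parameter with gradient $g$ and independent noise samples $\zeta_k$, the stationary momentum is $g+\xi$, where

$$\xi=(1-\beta)\sum_{k\ge0}\beta^k\zeta_k.\tag{2}$$

The continuous-time analogue of (2) is unimodal for symmetric noise (Wintner, 1956; Wolfe, 1978). The inequality of Anderson (1955) then rules out reversal for any radial gate. The discrete average can be far from unimodal, and even singular (Erdős, 1939). Theorem 4.3 measures how much of the continuous-time conclusion survives.

## 3 Method

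We compare the original gate with one that pairs the momentum with the inverse preconditioner, as a kinetic energy normally does.

> **Algorithm 1** (no weight decay). Set $v_0=m_0=0$. For $t=1,\dots,N$:
>
> 1. $g_t=\nabla f(\theta_{t-1},\omega_t)$
> 2. $v_t=\beta v_{t-1}+(1-\beta)g_t$ and $\hat v_t=v_t/(1-\beta^t)$
> 3. $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t^2$ and $\hat m_t=m_t/(1-\beta_2^t)$
> 4. $P_t=\operatorname{diag}(\sqrt{\hat m_t}+\epsilon)$
> 5. $r_t=\|v_t\|^2$ (**VRAdam**), or $r_t=v_t^\top P_t^{-1}v_t$ (**matched gate**)
> 6. $\theta_t=\theta_{t-1}-\alpha_0P_t^{-1}\hat v_t/(1+\min(\beta_3r_t,a))$

Setting $a=0$ gives Adam. Setting $P_t=I$ and dropping the bias correction gives the VRMomentum method of Vaidhyanathan et al. (2026).

Define the step and the **mean step** by

$$U(v,P)=\frac{P^{-1}v}{1+\min(\beta_3r,a)},\qquad D(g,P)=\mathbb E\,U(g+\xi,P),$$

with $r$ as in line 5. The mean step points downhill when $\langle g,D(g,P)\rangle>0$.

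**Setup.** For statements about iterates we assume the following.

- The samples $\omega_t$ are i.i.d., and $F$ is bounded below.
- $\nabla f(\cdot,\omega)$ is bounded and Lipschitz, uniformly in $\omega$.
- The noise $\nabla f(\theta,\omega)-\nabla F(\theta)$ is symmetric for each $\theta$.
- $\alpha_0=N^{-1/2}$ and $\beta_2=1-1/N$, the scaling used by Vaidhyanathan et al. (2026). The parameters $\beta\in[0,1)$, $a\in[0,\infty]$ and $\beta_3,\epsilon>0$ are fixed.

In such statements, the positive constants $c,C$ may depend on everything except $N$. Let $D_t=D(\nabla F(\theta_t),P_t)$, computed with the noise law at $\theta_t$.

**Lemma 3.1 (Averaging).** *Let $W$ have a bounded Lipschitz gradient. With probability at least $1-1/N$, for all $n\le N$,*

$$\Big|W(\theta_n)-W(\theta_0)+\alpha_0\sum_{t=1}^n\langle\nabla W(\theta_t),D_t\rangle\Big|\le C\alpha_0\big(\ln^2N+\sqrt n\ln N\big).$$

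*This holds for both gates and for $P_t=I$, with or without the bias correction of $v_t$.*

The proof is a standard freezing argument (cf. Kushner & Yin, 2003) and is given in Appendix B.

## 4 Analysis

### 4.1 Divergence of VRAdam

**Theorem 4.1 (Every Euclidean gate can diverge).** *Fix any $\beta,\beta_3,\epsilon$ and any $a>0$. There are a convex function $F(\theta)=\kappa\sqrt{1+\theta^\top H\theta}$ on $\mathbb R^2$, with $\kappa>0$ and $H\succ0$, and an additive symmetric noise with six values, such that the following holds. For every $\theta_0\ne0$ and all large $N$, with probability at least $1-2/N$, VRAdam satisfies*

$$F(\theta_N)\ge c\sqrt N,\qquad\min_{t\le N}\|\nabla F(\theta_t)\|\ge c.$$

On average the scalar gate acts as a matrix $M$, which damps most along the noisy direction. The motion is governed by $P^{-1}MH$. A product of three positive definite matrices can have eigenvalues with negative real part (cf. Ostrowski & Schneider, 1962).

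*Proof.* Let $\phi(v)=U(v,I)$, which is odd and 1-Lipschitz. Choose $\sigma>0$ with $2\beta_3\sigma^2<\min(1,a)$, and set

$$\zeta=\sigma s\,(1,1)+\Lambda q^{-1/2}s'b\,(0,1).$$

Here $s,s'$ are uniform signs, $b$ is Bernoulli$(q)$, and all three are independent. Split (2) accordingly as $\xi=\xi^0+\xi^1$. We choose $\Lambda$, then $H$, then $q$ and $\kappa$.

Near the support of $\xi^0$ we have $\nabla\phi(v)=\gamma I-2\beta_3\gamma^2vv^\top\succ0$, where $\gamma=(1+\beta_3\|v\|^2)^{-1}$. Hence

$$M:=\mathbb E\nabla\phi(\xi^0)=\begin{pmatrix}\mu&-\nu\\-\nu&\mu\end{pmatrix},\qquad\mu>\nu>0.$$

Put $p_1=\sigma+\epsilon$, $p_2=\sqrt{\sigma^2+\Lambda^2}+\epsilon$, $P_*=\operatorname{diag}(p_1,p_2)$ and $A=P_*^{-1}M$. The symmetric part of $A$ has determinant

$$\frac{\mu^2}{p_1p_2}-\frac{\nu^2}4\Big(\frac1{p_1}+\frac1{p_2}\Big)^2,$$

which is negative for large $\Lambda$. Fix such a $\Lambda$ and a vector $x$ with $x^\top Ax<0$.

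For $H=xx^\top+hI$ with small $h>0$, we have $\operatorname{tr}(AH)<0<\det(AH)$. Both eigenvalues of $AH$ thus have negative real part. By Lyapunov's theorem there is $Q\succ0$ with $\theta^\top QAH\theta=-\|\theta\|^2$ for all $\theta$.

Next, $\mathbb E\phi(g+\xi)=\frac12\mathbb E[\phi(\xi+g)-\phi(\xi-g)]$ and $\mathbb E\|\xi^1\|\le\Lambda\sqrt q$. Use uniform continuity of $\nabla\phi$ on the event $\|\xi^1\|\le q^{1/4}$, and the Lipschitz bound on its complement. This gives

$$\|\mathbb E\phi(g+\xi)-Mg\|=o(\|g\|)\qquad\text{as }(q,g)\to0.$$

Each entry of $\sqrt{\hat m_t}$ is a weighted root mean square with weights at most $2/t$ (Appendix B). It differs from its noise-only value by at most $\sup\|\nabla F\|=\mathcal O(\kappa)$. By Hoeffding's inequality, with probability at least $1-1/N$, we have $\|P_t-P_*\|=\mathcal O(\kappa)$ for all $t\in[C\ln N,N]$. For small $q$ and $\kappa$, and these $t$, it follows that

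$$\|D_t-A\nabla F(\theta_t)\|\le\frac{\|\nabla F(\theta_t)\|}{2\|Q\|\|H\|}.$$

With $W(\theta)=\sqrt{1+\theta^\top Q\theta}$ we obtain

$$-\langle\nabla W(\theta_t),D_t\rangle\ge\frac{\kappa\|\theta_t\|^2}{2W(\theta_t)\sqrt{1+\theta_t^\top H\theta_t}}.$$

The right side is at least some $2c>0$ whenever $W(\theta_t)\ge w_0:=(1+W(\theta_0))/2$. Suppose that $W(\theta_t)\ge w_0$ for all $t\le n$. Lemma 3.1 and the inequality $C\sqrt n\ln N\le cn+C'\ln^2N$ give

$$W(\theta_n)\ge W(\theta_0)+c\alpha_0n-C\alpha_0\ln^2N.\tag{3}$$

Steps have length $\mathcal O(\alpha_0)$, so $W(\theta_{n+1})\ge w_0$ for large $N$. By induction, (3) holds for all $n\le N$. Both claims follow. ∎

This problem meets the assumptions of Theorem 4.2 of Vaidhyanathan et al. (2026), whose bound on the expected squared gradient tends to zero under our scaling. That theorem is therefore false. Its proof uses an inequality of Défossez et al. (2022) that was derived for deterministic step sizes.

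### 4.2 Gaussian noise

The example above uses rare outliers to make the preconditioner anisotropic. Gaussian noise ties the preconditioner to the bulk of the noise, and the threshold then depends on the dimension.

**Theorem 4.2 (Gaussian threshold).** *Consider VRAdam with noise $\mathcal N(0,\Gamma)$ in $\mathbb R^d$. Let $P=\operatorname{diag}(\sqrt{g_i^2+\Gamma_{ii}}+\epsilon)$ be the preconditioner given by the exact second moments.*

*(a) If $a\le\frac13d^{-1/4}$, then $\langle g,D(g,P)\rangle\ge\frac1{12}g^\top P^{-1}g$ for all $g,\Gamma,\beta,\beta_3,\epsilon$.*

*(b) Suppose that $\min(a,1)\ge36d^{-1/4}$, or that $a\ge10$ and $d\ge150$. For all $\beta,\beta_3$ and all small enough $\epsilon$, there are $g,\Gamma$ with $\langle g,D(g,P)\rangle<0$.*

*Proof.* Rescale so that $\beta_3=1$. The momentum is $v\sim\mathcal N(g,\Sigma)$ with $\Sigma=\frac{1-\beta}{1+\beta}\Gamma$. Write $\phi_a(v)=\gamma(v)v$ and $\bar\gamma=\mathbb E\gamma(v)$. Then $\nabla\gamma=-\chi v$, where

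$$\chi(v)=2(1+\|v\|^2)^{-2}\mathbf 1\{\|v\|^2<a\}\in[0,2].$$

(a) By continuity assume $\Sigma\succ0$, with eigenvalues $\lambda_j$. In its eigenbasis the coordinates of $v$ are independent. If $h\ge0$ is bounded and even in $v_j$, pairing $v_j$ with $-v_j$ gives

$$g_j\,\mathbb E[h(v)v_j]\ge0.\tag{4}$$

Gaussian integration by parts gives $\mathbb E[\gamma v_j]=\bar\gamma g_j-\lambda_j\mathbb E[\chi v_j]$. Apply (4) to $\chi$, to $2-\chi$ and to $\gamma-\frac1{1+a}$. We get $\mathbb E\phi_a(v)=\bar\gamma g-Bg$, where $B$ is diagonal in this basis and

$$0\le B_{jj}\le\min(2\lambda_j,b),\qquad b:=\bar\gamma-\tfrac1{1+a}\le a\,\mathbb P(\|v\|^2\le a).$$

(Set $B_{jj}=0$ if $g_j=0$.) In particular, $B\preceq\sqrt{2a}\,\Sigma^{1/2}$.

Return to the original coordinates. The claim is invariant under scaling $P$. So we may take $P=\operatorname{diag}(\pi_i+\epsilon')$ with $\Sigma_{ii}\le\pi_i^2\le\mathbb Ev_i^2$.

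A scalar Gaussian $V$ satisfies $\mathbb P(|V|\le r)\le2r/\sqrt{\mathbb EV^2}$. This is trivial if $\sqrt{\mathbb EV^2}\le2r$. Otherwise its density at $|x|\le r$ is at most $(2\pi\mathbb E(V-x)^2)^{-1/2}\le(\mathbb EV^2)^{-1/2}$. Hence $b\pi_i\le2a^{3/2}$ for all $i$.

Put $X=\|B^{1/2}P^{-1/2}\|^2$ and $Y=\|B^{1/2}P^{1/2}\|^2$. Then $X\le b/\epsilon'$ and $Y\le2a^{3/2}+b\epsilon'$. Bounding a spectral radius by a Frobenius norm also gives

$$X\le\sqrt{2a}\,\|P^{-1/2}\Sigma^{1/2}P^{-1/2}\|\le\sqrt{2a}\,\|\Sigma^{1/2}P^{-1}\|_F\le\sqrt{2ad}.$$

Thus $XY\le2\sqrt2a^2\sqrt d+a^2\le4a^2\sqrt d$. By Cauchy–Schwarz,

$$\langle g,D\rangle\ge\Big(\frac1{1+a}-2ad^{1/4}\Big)g^\top P^{-1}g\ge\Big(\frac34-\frac23\Big)g^\top P^{-1}g.$$

(b) Take $\xi=Zu$, where $Z$ is a centered scalar Gaussian and

$$u=\Big(\tfrac{\sqrt3}2,\tfrac1{2\sqrt{d-1}},\dots,\tfrac1{2\sqrt{d-1}}\Big).$$

As $g\to0$, $\mathbb E\phi_a(g+\xi)=Mg+o(\|g\|)$. Here $M=\bar\gamma I-\nu uu^\top$ and $\nu=\mathbb E[\chi Z^2]$, with expectations taken at $g=0$.

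For $g=0$ and $\epsilon=0$, $P$ is proportional to $\operatorname{diag}(u)$. The maximum of $\langle y,p\rangle\langle y,p'\rangle$ over unit $y$ is $\frac12(\langle p,p'\rangle+\|p\|\|p'\|)$. Applying this to $P^{\pm1/2}u$ gives

$$\min_{x\neq0}\frac{x^\top P^{-1}Mx}{x^\top P^{-1}x}=\bar\gamma-\frac\nu2(1+K),\qquad K^2=\sum_iu_i\sum_iu_i^3\ge\frac58+\frac{3\sqrt3}{16}\sqrt{d-1}.$$

By continuity, it suffices to make this minimum negative.

In the first case, put $a'=\min(a,1)$ and $\mathbb EZ^2=a'/3$. Then $\nu\ge\frac12\mathbb E[Z^2;Z^2<a']\ge a'/10$. Since $K^2\ge0.32\sqrt d$, we get $\nu K/2>1\ge\bar\gamma$.

In the second case, put $\mathbb EZ^2=4$. Then

$$\bar\gamma\ge\mathbb E\frac1{1+Z^2}=\sqrt{\pi/8}\;e^{1/8}\operatorname{erfc}(8^{-1/2})>0.438,$$

and $\mathbb E(Z^2-10)_+<0.77$. Integration by parts gives

$$\bar\gamma-\nu=\tfrac14\mathbb E[\gamma Z^2]\le\tfrac14\Big(1-\mathbb E\frac1{1+Z^2}+\frac{\mathbb E(Z^2-10)_+}{11}\Big)<0.158.$$

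So $K>0.596/0.280$ suffices, and this holds for $d\ge150$. ∎

### 4.3 Matched vs Euclidean gating

For the matched gate, set $\tilde g=\sqrt{\beta_3}P^{-1/2}g$ and $\tilde\xi=\sqrt{\beta_3}P^{-1/2}\xi$. Then

$$\langle g,D(g,P)\rangle=\beta_3^{-1}\langle\tilde g,\mathbb E\phi_a(\tilde g+\tilde\xi)\rangle.\tag{5}$$

The preconditioner is absorbed into the noise law. By (4), Gaussian noise can no longer reverse the step. For general symmetric noise, the remaining obstacle is that $\phi_a$ is not monotone. Our main result says how much of this momentum compensates for.

**Theorem 4.3 (Threshold for all symmetric noise).** *There are absolute constants $c,C>0$ such that the following holds for every $\beta\in[0,1)$. Let $\xi=\sum_{k\ge0}\beta^kX_k$, where the $X_k$ are i.i.d., symmetric and integrable in $\mathbb R^d$.*

*(a) If $a\le c\,\tau^2/\ln^2(2\tau)$, then for every $d$, every such law and every $g$,*

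$$\langle g,\mathbb E\phi_a(g+\xi)\rangle\ge c\,\tau^{-4}\|g\|^2.$$

*(b) If $C\tau^2\ln^2(2\tau)\le a\le\infty$, there are a three-point law on $\mathbb R$ and $g>0$ with $\mathbb E\phi_a(g+\xi)<0$.*

The proof is in Appendix A. For (a), the characteristic function of $\xi$ satisfies $|\Phi(t)|\le|\Phi(\beta t)|$, so its modulus is monotone along geometric sequences. We prove a version, for such functions, of the classical fact that a decreasing function has a nonnegative sine transform.

Part (b) explains the exponent. A rare outlier that opposes a gradient of size $G$ decays in increments of about $G/\tau$. Once $G\gg\tau$, the momentum samples the region $|v|\lesssim1$, where the gate is open, too coarsely. It can land there on the uphill side only. The clip prevents this from mattering when $\sqrt a\ll\tau$. In particular, **no amount of momentum makes the unclipped gate safe**.

### 4.4 Convergence Analysis

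**Theorem 4.4 (Convergence with the matched gate).** *Consider Algorithm 1 with the matched gate, or VRMomentum, in the Setup.*

*(a) If $a$ is in the range of Theorem 4.3(a), then with probability at least $1-1/N$, and also in expectation,*

$$\frac1N\sum_{t=1}^N\|\nabla F(\theta_t)\|^2\le\frac{C\ln N}{\sqrt N}.$$

*(b) If $a$ is in the range of Theorem 4.3(b), there are a convex problem on $\mathbb R$ and a starting point for which, for large $N$, $F(\theta_N)\ge c\sqrt N$ with probability at least $1-2/N$.*

*Proof.* (a) By (5) and Theorem 4.3(a),

$$\langle\nabla F(\theta_t),D_t\rangle\ge c\tau^{-4}\,\nabla F(\theta_t)^\top P_t^{-1}\nabla F(\theta_t).$$

The matrices $P_t$ are uniformly bounded. Lemma 3.1 with $W=F$ and $n=N$ gives

$$c\,\alpha_0\sum_{t=1}^N\|\nabla F(\theta_t)\|^2\le F(\theta_0)-\inf F+C\ln N.$$

The exceptional event adds $\mathcal O(1/N)$ to the expectation.

(b) Take $g$ and $X$ from Theorem 4.3(b). Let $F$ be smooth, convex and bounded below, with bounded Lipschitz derivative equal to $\lambda g$ on $[1,\infty)$. Use additive noise $\lambda\tau X$ and $\theta_0=2$.

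Choose $\lambda>0$ so that $\beta_3\lambda^2=P_*$, where $P_*=\lambda\sqrt{g^2+\tau^2\mathbb EX^2}+\epsilon$, or $P_*=1$ for VRMomentum. Then $D(\lambda g,P_*)<0$.

Until the iterates leave $[1,\infty)$, the gradients agree with an i.i.d. sequence. Hoeffding's inequality keeps $P_t$ close to $P_*$ for $t\ge C\ln N$, so $D_t\le-2c$. The induction leading to (3) now applies with $W(\theta)=\theta$. ∎

The case $a=0$ of part (a) shows that Adam converges on the problem of Theorem 4.1.

## 5 Related Work

**Velocity regularization.** Vaidhyanathan et al. (2026) introduced the gate. Itin (2026) identified it as the gradient of a non-convex kinetic energy and studied its period-two orbits beyond the edge of stability. Those effects require large steps. The failures found here are caused by noise and persist as the learning rate tends to zero.

**Nonlinear steps under symmetric noise.** Chen et al. (2020) showed that clipping preserves descent under symmetric noise. Jakovetić et al. (2023) and Armacki et al. (2024) treat general bounded nonlinearities without momentum, assuming that the step length is non-decreasing. For the velocity gate, monotonicity stops at $\alpha_1=1$. Theorem 4.3 extends descent to nearly $(1-\beta_1)^{-2}$ and shows that this exponent is optimal. Cutkosky & Mehta (2020) control the bias of normalized SGD by using momentum to make the noise small, with $\beta_1$ tuned to the horizon. Our momentum is fixed, and the averaged noise may be arbitrarily large.

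**Non-convergence of adaptive methods.** The stochastic counterexamples for Adam of Reddi et al. (2018) and Heilman & Mohanty (2026) use skewed gradients. Dereich et al. (2025) prove, for a class of quadratic problems with two-point data, that Adam converges to the minimizer exactly when the data are symmetric. Fang et al. (2026) show that clipping can fail with a preconditioner that is statistically dependent on the gradient. In Theorem 4.1 the noise is symmetric, the preconditioner is nearly constant, and Adam itself converges.

## 6 Discussion

**Limitations.** The two bounds in Theorem 4.3 differ by a factor of order $\ln^4(2\tau)$. We have not evaluated their constants, so they do not certify the particular pair $\beta_1=0.9$, $\alpha_1=10$ for the matched gate. Theorem 4.2 concerns the mean step only. Symmetry cannot be dropped: small skewed noise in one dimension gives $\mathbb E\phi_a(\xi)\approx-\mathbb E\xi^3\ne0$. Our results are worst-case statements and do not contradict the reported benchmarks.

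**Summary and future work.** A scalar gate is safe under general symmetric noise when it uses the preconditioner's metric and its range is below roughly the squared memory length. Violating either condition allows divergence on convex problems. It remains to find the exact logarithmic factor and to test the matched gate in training.

## A Proof of Theorem 4.3

All constants in this appendix are absolute. If $a\le\frac12$, the radial derivative of $\phi_a$ is at least $\frac29$, and (1) proves part (a). If $a>\frac12$, a small constant in the hypothesis forces $\tau$ to be large. In A.1–A.3 we may therefore assume that $\delta=\ln(1/\beta)$ is small. Set

$$w(t)=e^{-t^2/2},\qquad T=4\sqrt{\ln(1/\delta)},\qquad s_0=\frac1{\delta T},\qquad G_0=\frac1{\delta T^2}.$$

Then $w(T)=\delta^8$. The hypothesis gives $1+a\le c_0G_0^2$, with $c_0$ as small as we wish.

### A.1 Two lemmas

Call a measurable $\Psi:(0,\infty)\to[0,1]$ *$\beta$-decreasing* if $\Psi(t)\le\Psi(\beta t)$ for all $t$.

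**Lemma A.1.** *For each $z\in\mathbb R^d$, the function $\Phi_z(t)=\mathbb E\cos(t\langle z,\xi\rangle)$ is uniformly within $e^{-\beta^2/(1-\beta^2)}\le\delta^8$ of a $\beta$-decreasing function $\Psi_z$.*

*Proof.* For every real $x$,

$$\sum_{k\ge1}(1-\cos\beta^kx)\ge\frac{\beta^2}{1-\beta^2}(1-\cos x).\tag{6}$$

For $|x|\le\pi$, this holds term by term by concavity of the sine. For $|x|>\pi$, the terms with $\beta^k|x|\le\pi$ dominate the series at $x=\pi$, where the right side is largest.

Let $\varphi(t)=\mathbb E\cos(t\langle z,X_0\rangle)$, so that $\Phi_z(t)=\prod_{k\ge0}\varphi(\beta^kt)$. The function $\Psi_z(t)=\prod_{k\ge0}\max(\varphi(\beta^kt),0)$ is $\beta$-decreasing. It equals $\Phi_z(t)$ unless some factor is negative.

In that case $\Psi_z(t)=0$. Let $u$ be the smallest number $\beta^kt$ with $\varphi(u)<0$. By (6),

$$|\Phi_z(t)|\le\prod_{k\ge1}\varphi(\beta^ku)\le\exp\Big(-\sum_{k\ge1}(1-\varphi(\beta^ku))\Big)\le e^{-\beta^2/(1-\beta^2)}.\qquad∎$$

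**Lemma A.2.** *For every $\beta$-decreasing $\Psi$:*

*(i) $\int_0^Tw(t)(\sin st-\delta^2st)\Psi(t)\,dt\ge0$ for $0\le s\le s_0$;*

*(ii) $\big|\int_0^Tw(t)\cos(st)\Psi(t)\,dt\big|\le C/s$ for $1\le s\le s_0$.*

*Proof.* Write the integrand as $f\Psi$, where $f=wq$ and $q(t)$ is $\sin st-\delta^2st$ or $\cos st$. Put $t_k=\beta^kt$ and

$$S(t)=\delta\sum_{k\ge0}t_kf(t_k).$$

*Reduction to $S$.* Split $(0,T]$ into the intervals $(\beta^{k+1}T,\beta^kT]$ and sum by parts:

$$\int_0^Tf\Psi\,dt=\int_{\beta T}^T\sum_{k\ge0}S(t_k)\,\Delta_k(t)\,\frac{dt}{\delta t}.$$

Here $\Delta_0=\Psi(t_0)$, and $\Delta_k=\Psi(t_k)-\Psi(t_{k-1})$ for $k\ge1$. These weights are nonnegative and sum to at most 1. The measure $dt/(\delta t)$ has mass 1 on $[\beta T,T]$. So it suffices to show, on $(0,T]$, that $S\ge0$ in case (i) and $|S|\le C/s$ in case (ii).

*An exact formula.* Let $I(z)=\int_0^zf$, an entire function, and let $u=te^{\delta/2}$. Let $Y$ have density $\frac\pi2\operatorname{sech}^2(\pi y)$, so that $\mathbb Ee^{ixY}=\frac{x/2}{\sinh(x/2)}$. Then

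$$S(t)=\mathbb E\,I(ue^{i\delta Y}).$$

This is a form of the Abel–Plana formula. For $f(z)=z^{n-1}$ both sides equal $\delta t^n/(1-\beta^n)$, and the general case follows by absolute convergence.

The second derivative of $\vartheta\mapsto I(ue^{i\vartheta})$ is

$$-z\,w(z)\big[(1-z^2)q(z)+zq'(z)\big],\qquad z=ue^{i\vartheta}.$$

We have $|w(z)|\le w(u)e^{u^2|\vartheta|}$. Also $|\cos sz|$, $|\sin sz|$ and $|\sin sz|/(su)$ are all at most $e^{su|\vartheta|}$. In our range $\delta(su+u^2)\le2$. Since $\mathbb EY=0$ and $\mathbb E[Y^2e^{2|Y|}]<\infty$, Taylor's theorem gives

$$|S(t)-I(u)|\le\begin{cases}C\delta^2su^2(1+u^2)w(u)&\text{in case (i)},\\ C\delta^2u(1+u^2+su)w(u)&\text{in case (ii)}.\end{cases}\tag{7}$$

*Case (ii).* Integration by parts gives $|I(u)|\le1/s$. The error (7) is at most $C\delta^2s\le C/s$.

*Case (i).* If $st\le\pi/2$, every term of $S(t)$ is nonnegative. Otherwise put $b=\min(u,1)$. Integration by parts gives

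$$\int_0^uw(x)\sin sx\,dx\ge\frac1s\int_0^bxw(x)(1-\cos sx)\,dx\ge\frac{cb^2}s\min(1,s^2b^2).$$

Either $b=1$ or $sb>\pi/2$. So the last expression is at least $csb^2\min(1,s^{-2})\ge csb^2\delta^2T^2$. The linear term of $q$ and the error (7) together cost at most $C\delta^2sb^2$. Thus $S(t)\ge sb^2\delta^2(cT^2-C)\ge0$ for small $\delta$. ∎

### A.2 Small gradients

Let $Z$ be a standard Gaussian vector. For $\mu>0$,

$$\frac v{\mu+\|v\|^2}=\mathbb E_Z\Big[Z\int_0^\infty e^{-\mu t^2/2}\sin(t\langle Z,v\rangle)\,dt\Big],$$

because $\mathbb E[Z\sin(t\langle Z,v\rangle)]=tve^{-t^2\|v\|^2/2}$.

Let $\chi(v)=\kappa v/(\mu+\|v\|^2)$, with $\mu\ge1$ and $0\le\kappa\le\delta^2$. Write $s=\langle Z,g\rangle$. Symmetry of $\xi$ gives

$$\langle g,\mathbb E(\phi_\infty-\chi)(g+\xi)\rangle=\mathbb E_Z\int_0^\infty\big(w(t)-\kappa e^{-\mu t^2/2}\big)\,s\sin(st)\,\Phi_Z(t)\,dt.$$

Suppose that $\|g\|\le G_0$. The factor multiplying $\Phi_Z$ is at most $s^2tw(t)$ in absolute value, and $s\sim\mathcal N(0,\|g\|^2)$. Each of the following changes therefore costs at most $C\delta^7\|g\|^2$:

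- discarding $t>T$;
- discarding $|s|>s_0$, since $s_0\ge T\|g\|$;
- replacing $\Phi_Z$ by $\Psi_Z$.

The remaining integrand is at least $w(t)(s\sin st-\delta^2s^2t)\Psi_Z(t)$. Its integral is nonnegative by Lemma A.2(i), applied to $|s|$. Hence, for every noise law,

$$\langle g,\mathbb E(\phi_\infty-\chi)(g+\xi)\rangle\ge-C\delta^7\|g\|^2\qquad(\|g\|\le G_0).\tag{8}$$

Put $\rho=\phi_a-\phi_\infty$, and take $\kappa=\delta^2$ and $\mu=2(1+a)$. With $r=\|v\|^2$, the radial derivative of $\chi$ is $\delta^2(\mu-r)/(\mu+r)^2$. This is at least $\delta^2/(9(1+a))$ for $r<a$, and at least $-\delta^2/(8\mu)$ everywhere.

The radial derivative of $\rho$ vanishes for $r<a$. For $r>a>\frac12$ it is

$$\frac1{1+a}-\frac{1-r}{(1+r)^2}\ge\frac2{3(1+a)}.$$

So $\rho+\chi$ has radial derivative at least $\delta^2/(9(1+a))\ge\delta^4/9$. Since $\phi_a=(\phi_\infty-\chi)+(\rho+\chi)$, (1) and (8) give

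$$\langle g,\mathbb E\phi_a(g+\xi)\rangle\ge(\delta^4/9-C\delta^7)\|g\|^2.$$

This proves part (a) for $\|g\|\le G_0$.

### A.3 Large gradients

Let $G=\|g\|>G_0$, $e=g/G$ and $V=\langle e,g+\xi\rangle$. We first show that

$$\mathbb P(|V|\le r)\le Cr/G\qquad\text{for }r\ge G/s_0.\tag{9}$$

This is trivial for $r\ge G$. Otherwise $s=G/r\in[1,s_0]$, and Lemmas A.1 and A.2(ii) give

$$\mathbb P(|V|\le r)\le2\,\mathbb Ew(V/r)=2\sqrt{2/\pi}\int_0^\infty w(t)\cos(st)\Phi_{e/r}(t)\,dt\le\frac Cs+C\delta^8.$$

Since $\delta^8\le1/s$, (9) follows.

Put $\ell=G/G_0>1$ and split

$$\phi_\infty(v)=\frac v{\ell^2+\|v\|^2}+R(v),\qquad\|R(v)\|\le\frac{\ell^2}{\ell^2+\|v\|^2}.$$

The first term contributes $\langle g/\ell,\mathbb E\phi_\infty((g+\xi)/\ell)\rangle$. By (8) with $\kappa=0$ and noise $X_k/\ell$, this is at least $-C\delta^7G_0^2\ge-C$.

For the second term, (9) at the radii $2^j\ell$ gives

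$$\mathbb E\|R(g+\xi)\|\le C\sum_{j\ge0}4^{-j}\,\frac{2^j\ell}G\le\frac C{G_0}.$$

Thus $\langle g,\mathbb E\phi_\infty(g+\xi)\rangle\ge-CG/G_0\ge-CG^2/G_0^2$.

Finally,

$$\Big\|\rho(v)-\frac v{1+a}\Big\|=\frac{\|v\|}{1+\max(a,\|v\|^2)}\le\frac1{\sqrt{1+a}}.$$

Since $\mathbb E\xi=0$ and $1+a\le c_0G_0^2$, for small $c_0$ we conclude that

$$\langle g,\mathbb E\phi_a(g+\xi)\rangle\ge\frac{G^2}{1+a}-\frac G{\sqrt{1+a}}-\frac{CG^2}{G_0^2}\ge\frac{G^2}{2(1+a)}.$$

This completes part (a). ∎

### A.4 Reversal above the threshold

Now let $\beta\in[0,1)$ be arbitrary. For a large absolute constant $A$, set

$$G=A\tau\ln(2\tau),\qquad n=\lceil\tau\ln(2\tau(G+1))\rceil,\qquad p=\frac1{4n}.$$

Let $X_k$ equal $\pm(G+1)$ with probability $p/2$ each, and $0$ otherwise. Suppose that $a\ge G^2$. The map $\rho=\phi_a-\phi_\infty$ is odd and $\frac2{1+a}$-Lipschitz, so $\mathbb E\rho(G+\xi)\le2/G$.

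Let $K$ be the first index with $X_K\ne0$, and put $Y=\sum_{j\ge1}\beta^jX_{K+j}/X_K$. Then

$$\xi=\pm x_K,\qquad x_k=\beta^k(G+1)|1+Y|,$$

where the sign is uniform, and the sign, $K$ and $Y$ are independent. With probability at least $\frac34$, the $n$ samples after $X_K$ vanish. In that case $|Y|\le\tau e^{-n/\tau}\le\frac1{2(G+1)}$.

Condition on $Y$. Outcomes with $|G+\xi|\ge G/2$ contribute at most $2/G$ to $\mathbb E\phi_\infty(G+\xi)$. The other outcomes are $\xi=-x_k$ with $x_k\in(G/2,3G/2)$, each of probability at most $p/2$. These points are at least $G/(2\tau)$ apart, so there are at most $2\tau+1$ of them. Since $|\phi_\infty(x)|\le1/|x|$, all but the one nearest to $G$ contribute a total of at most

$$\frac p2\cdot\frac{C\tau\ln(2\tau)}G=\frac p2\cdot\frac CA.$$

The nearest point contributes at most $\frac p2\cdot\frac12$. When $|Y|\le\frac1{2(G+1)}$ and $A$ is large, the nearest point is $x_0\in[G+\frac12,G+\frac32]$. This outcome has probability exactly $p/2$, and $\phi_\infty(G-x_0)\le-\frac25$.

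Averaging over $Y$ gives, for large $A$,

$$\mathbb E\phi_a(G+\xi)\le\frac4G+\frac p2\Big(-\frac34\cdot\frac25+\frac14\cdot\frac12+\frac CA\Big)\le\frac4G-\frac1{80n}.$$

Since $n\le C\tau(\ln(2\tau)+\ln A)$, a large absolute $A$ makes $G>320n$. The right side is then negative, which proves part (b). ∎

## B Proof of Lemma 3.1

The pairs $(v_t,P_t)$ stay in a compact set on which $U$ is Lipschitz. Every step therefore has length $\mathcal O(\alpha_0)$.

The vector $\hat m_t$ is a convex combination of $\hat m_{t-1}$ and $g_t^2$. The weight on $g_t^2$ is $(1-\beta_2)/(1-\beta_2^t)\le2/t$ for $t\le N$, and older samples have smaller weights. So each entry of $P_t$ decreases by at most $C/t$ at step $t$. The entries are bounded, and hence

$$\sum_{t=2}^N\|P_t-P_{t-1}\|\le C\ln N.\tag{10}$$

By Taylor's theorem,

$$W(\theta_t)-W(\theta_{t-1})=-\alpha_0\langle\nabla W(\theta_t),U(v_t,P_t)\rangle+\mathcal O(\alpha_0^2+\alpha_0\beta^t).\tag{11}$$

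Let $\ell=\lceil\tau\ln N\rceil$, so that $\beta^\ell\le1/N$. For $t>\ell$, freeze the state at time $t-\ell$:

$$\tilde v_t=(1-\beta)\sum_{k<\ell}\beta^k\nabla f(\theta_{t-\ell},\omega_{t-k}),\qquad Y_t=\langle\nabla W(\theta_{t-\ell}),U(\tilde v_t,P_{t-\ell})\rangle.$$

Let $\bar Y_t=\mathbb E[Y_t\mid\omega_1,\dots,\omega_{t-\ell}]$. The Lipschitz bounds give

$$\big|\langle\nabla W(\theta_t),U(v_t,P_t)\rangle-Y_t\big|+\big|\langle\nabla W(\theta_t),D_t\rangle-\bar Y_t\big|\le C\big(\ell\alpha_0+\|P_t-P_{t-\ell}\|\big).$$

By (10) and $n\alpha_0\le\sqrt n$, these errors sum over $t\le n$ to at most $C(\sqrt n\ln N+\ln^2N)$.

Along each residue class modulo $\ell$, the variables $Y_t-\bar Y_t$ are bounded martingale differences. Apply Azuma's inequality and a union bound over the classes and over $n$. With probability at least $1-1/N$, for all $n\le N$,

$$\Big|\sum_{\ell<t\le n}(Y_t-\bar Y_t)\Big|\le C\ell\sqrt{(n/\ell)\ln N}\le C\sqrt n\ln N.$$

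The first $\ell$ steps contribute $\mathcal O(\alpha_0\ell)$. Summing (11) proves the lemma. ∎
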